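\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{theoremagain}{Theorem 1}
\newtheorem*{propositionagain}{Proposition 1}
\newtheorem*{corollaryagain}{Corollary 1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}

\title{\textbf{A short proof of the characterization of admissible variance bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Conservative variance estimators for randomized experiments are built from estimable upper bounds on the variance.
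A theorem of Harshaw, Middleton and S\"avje states that a quadratic bound of this kind is admissible exactly when it minimizes a positive definite linear objective.
We give a short, elementary proof of this theorem in its full generality.
The objective is the projection onto the outcomes for which the bound is exact, altered in the entries that belong to unobservable pairs.
A single first-order condition shows that the alteration makes it positive definite.
The proof invokes neither a separation theorem nor duality.
It also closes a gap in the original argument, which relies on a strict separation that convexity does not provide.
\end{abstract}

\section{Introduction}

The variance of a linear treatment effect estimator is a quadratic form in the potential outcomes.
Some of its terms involve outcomes that are never observed together, so experimenters estimate an upper bound in which those terms do not appear.
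There are many such bounds, and a bound is called admissible if no other improves on it uniformly.

\citet{HMS}, henceforth HMS, propose to choose among the bounds by optimization.
Their Theorem~1 says that a minimizer of any strictly monotone objective is admissible.
Their Theorem~3 says that the admissible bounds are precisely the minimizers of positive definite linear objectives.
The first result, and with it one direction of the second, follows at once from the definitions.
The difficulty lies in the remaining direction, where one is handed an admissible bound and must produce an objective that it minimizes.

This paper gives a simpler proof of that direction.
We start from an objective that the bound minimizes for a trivial reason, and we make it positive definite by changing entries that have no influence on the minimizers.
The argument needs only the spectral theorem and the existence of a minimum on a compact set.
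Section~\ref{sec:main} states the result as one equivalence containing both theorems of HMS, and Section~\ref{sec:proof} of the supplement proves it in full.

We add two smaller observations.
Section~\ref{sec:compare} explains why the original separation argument is incomplete.
Section~\ref{sec:example} shows how the new argument certifies the admissibility of familiar bounds.

\section{Illustration and Preview of the Proof}\label{sec:illustration}

Consider a single unit that is treated with probability one half, with outcome $a$ under treatment and $b$ under control.
The Horvitz--Thompson estimator equals $2a$ or $-2b$, and its variance is $(a+b)^2$.
The product $ab$ is unobservable, so an estimable quadratic bound has the form $(1+x)a^2+(1+y)b^2$.
Its excess over the variance is the quadratic form with matrix
\[
S(x,y)=\begin{bmatrix} x&-1\\-1&y\end{bmatrix}.
\]
The bound is valid when $x,y>0$ and $xy\ge1$, and it is admissible when in addition $xy=1$.

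Take the admissible bound with $(x,y)=(2,1/2)$.
It equals the variance on the line $b=2a$, and the orthogonal projection onto this line is
\[
P=\frac15\begin{bmatrix}1&2\\2&4\end{bmatrix}.
\]
The objective $\tr(P\,S(x,y))=(x+4y-4)/5$ measures the excess along the line.
It is nonnegative for every valid bound and zero for ours, so our bound minimizes it.
Its only defect is that $P$ is singular.

However, all the matrices $S(x,y)$ have the same off-diagonal entries.
Changing the off-diagonal entries of $P$ therefore only shifts the objective by a constant.
Setting them to zero gives the positive definite matrix $W=\operatorname{diag}(1,4)/5$, and our bound is still a minimizer.

In a general experiment, the entries that may be changed are those of the unobservable pairs.
Our proof shows that, for an admissible bound, they can always be chosen to make the projection positive definite.

\section{Related Work}

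The practice of estimating an upper bound on the variance goes back to \citet{Neyman}, and \citet{AS} give a bound for general designs under interference.
The framework used here and the statement of the characterization are due to HMS.
\citet{KR} apply their results to show that a generalization of Neyman's estimator is admissible.
We know of no proof of the characterization other than the one given by HMS.

A second literature asks when a minimal point of a convex set minimizes a strictly positive linear functional.
For the coordinatewise order, \citet{ABB} show that the points that do so are dense among the minimal points.
\citet{Isermann} shows that every minimal point does so when the set is polyhedral, and \citet{BGW} extend this to orders given by pointed closed convex cones.
The set of variance bounds is not polyhedral, even in the illustration above.

The work closest to our argument concerns extremal common bounds of matrices in the Loewner order \citep{Ando,Stott,Humeniuk}.
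Such a bound is extremal when the null spaces of its differences from the given matrices span the whole space; see Theorem~3.1 of \citet{Stott} for two matrices.
A recent preprint on real majorants of Hermitian matrices builds a positive definite objective by adding projections onto such null spaces \citep{Majorants}.
Our setting has a single null space, and its projection must be completed instead.

The two devices in our proof are classical.
One is that a positive semidefinite matrix remains so under small perturbations that vanish on its null space, which underlies the description of faces by \citet{RG} and is also used by \citet{Stott}.
The other is to read a certificate off the first-order condition of a nearest-point problem, as in the treatment of theorems of the alternative by \citet[Section~16]{vNM}.
Indeed, our key step can be viewed as an instance of the semidefinite theorem of the alternative \citep[Section~5.9.4]{BV}.
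Our contribution is the reduction to completing a projection, together with an auxiliary function whose gradient is the completion.
None of these results is assumed below.

\section{Variance Bounds and Objectives}

\subsection{Preliminaries}

All matrices are real, symmetric and $K$-by-$K$, where $K$ is the number of potential outcomes.
We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and we set $\ip{X}{Y}=\tr(XY)$ and $\|X\|^2=\ip{X}{X}$.

Up to normalization, the variance of the estimator is $\theta^\top A\theta$, where $\theta\in\mathbb{R}^K$ lists the potential outcomes and $A\succeq0$ is known.
A symmetric set $\Omega$ of index pairs records the products $\theta_k\theta_\ell$ that cannot be observed.
We place no further condition on $A$ or $\Omega$.
Let $X_\Omega$ be the matrix that agrees with $X$ on $\Omega$ and is zero elsewhere.

\begin{definition}
A matrix $B$ is a \emph{valid bound} if it is conservative, $B\succeq A$, and design compatible, $B_\Omega=0$.
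Equivalently, its \emph{slack} $S=B-A$ belongs to
\[
\cS=\{S: S\succeq0,\ S_\Omega=-A_\Omega\}.
\]
\end{definition}

Because $S\succeq0$, its null space $\ker S$ is the set of outcomes for which the bound equals the variance.

\subsection{Admissibility and Monotonicity}

\begin{definition}
A valid bound $A+S$ is \emph{admissible} if no $S'\in\cS$ satisfies $S'\preceq S$ and $S'\ne S$.
\end{definition}

\begin{definition}
An objective $g:\cS\to\mathbb{R}$ is \emph{strictly monotone} if $g(S')<g(S)$ whenever $S'\preceq S$ and $S'\neq S$.
\end{definition}

The procedure of HMS, which they call OPT-VB, returns $A+S$ for a minimizer $S$ of $g$ over $\cS$.
Its output is thus valid by construction.
Minimizers need not be unique, and a bound can be obtained from the procedure when its slack is one of them.

\section{Constructing Objectives}

\subsection{Characterization of Admissible Bounds}\label{sec:main}

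The following theorem extends the illustration to every experiment.

\newcommand{\mainstatement}{%
Let $B=A+S$ be a valid bound, and let $P$ be the orthogonal projection onto $\ker S$.
The following are equivalent.
\begin{enumerate}
\item[(a)] $B$ is admissible.
\item[(b)] Some positive definite matrix $W$ agrees with $P$ at all entries outside $\Omega$.
\item[(c)] $S$ minimizes $\ip{W}{\cdot\,}$ over $\cS$ for some positive definite matrix $W$.
\item[(d)] $S$ minimizes some strictly monotone objective over $\cS$.
\end{enumerate}}

\begin{theorem}\label{thm:main}
\mainstatement
\end{theorem}

Theorem~1 of HMS is the implication from (d) to (a), and their Theorem~3 is the equivalence of (a) and (c).
Condition (b) is the intermediate step that makes the proof short.

Only the passage from (a) to (b) takes more than a line.
We minimize $\ip{P}{X}+\frac12\|X_\Omega\|^2$ over the positive semidefinite matrices of trace one.
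This function vanishes only at directions in which the bound can be lowered, so admissibility makes its minimum positive.
Its gradient at a minimizer $Q$ is
\[
W=P+Q_\Omega,
\]
and the first-order condition implies that every eigenvalue of $W$ is at least that minimum.

\subsection{Comparison With the Separation Argument}\label{sec:compare}

HMS pass from (a) to (c) by applying the separating hyperplane theorem to the set of valid bounds and the set $\{B-X: X\succeq0,\ X\ne0\}$.
One argument by contradiction shows that the hyperplane passes through $B$, a second shows that its normal $W$ is positive definite, and a final computation gives optimality.

The second of these arguments needs the separating inequality to be strict on the latter set, which HMS infer from the two sets being disjoint and convex.
Those hypotheses give only a weak inequality, and hence only $W\succeq0$.
In Section~\ref{sec:illustration}, for example, the singular matrix $P$ is the normal of a separating hyperplane.
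Nor does convexity guarantee that a better hyperplane exists.

\newcommand{\ballstatement}{%
There is a compact convex set of positive semidefinite matrices with a $\preceq$-minimal element that minimizes no positive definite linear objective over the set.}

\begin{proposition}\label{prop:ball}
\ballstatement
\end{proposition}

A complete proof must therefore use more about $\cS$ than its convexity.
Ours uses that the only constraints besides $S\succeq0$ are linear equations.
Once this is used, the hyperplane and the arguments about its position can be dropped.

\subsection{Example: Bounds That Are Exact Under the Sharp Null}\label{sec:example}

Condition (b) can sometimes be verified by inspection.
Suppose that there are $n$ units and two exposures, and write $\theta=(y(1),y(0))\in\mathbb{R}^{2n}$.
The pairs $(i,n+i)$ and $(n+i,i)$ then lie in $\Omega$ under every design.

\newcommand{\nullstatement}{%
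A valid bound that equals the variance whenever $y(1)=y(0)$ is admissible.}

\begin{corollary}\label{cor:null}
\nullstatement
\end{corollary}

The corollary covers Neyman's bound and the matched-pair bound of \citet{Imai}, which HMS treat with two separate dual certificates.
We include it only to show the criterion at work; \citet[Section~4.3]{KR} study this class of bounds for the Horvitz--Thompson estimator.

\section{Concluding Remarks}

Every admissible bound minimizes a positive definite objective that depends only on the unobservable pairs and on the outcomes for which the bound is exact.
The proof uses nothing about the map $X\mapsto X_\Omega$ except that it is an orthogonal projection on the space of symmetric matrices.
Conditions (a), (c) and (d) therefore remain equivalent when $\cS$ is any intersection of the positive semidefinite cone with an affine subspace.
This covers experimenters who restrict the class of bounds by further linear equations.
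Proposition~\ref{prop:ball} shows that the same is not true of arbitrary convex restrictions.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\LARGE\textbf{Supplement}\end{center}

\section{Proofs}

\subsection{Theorem~\ref{thm:main}: Characterization of Admissible Bounds}\label{sec:proof}

\begin{theoremagain}
\mainstatement
\end{theoremagain}

\begin{proof}
Write $P=\sum_i u_iu_i^\top$ for an orthonormal basis $(u_i)$ of $\ker S$.
For $X\succeq0$, we have $\ip{P}{X}=\sum_i u_i^\top Xu_i\ge0$, with equality only if $X$ vanishes on $\ker S$.

\medskip\noindent
(a)$\Rightarrow$(b).
Let $Q$ minimize $f(X)=\ip{P}{X}+\frac12\|X_\Omega\|^2$ over the compact convex set $\{X\succeq0:\tr X=1\}$, and put $W=P+Q_\Omega$.
For a unit vector $v$, let $D=vv^\top-Q$.
For $0<t\le1$, the matrix $Q+tD$ lies in the set, so
\[
0\le f(Q+tD)-f(Q)=t\ip{W}{D}+\tfrac12t^2\|D_\Omega\|^2.
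\]
Dividing by $t$ and letting $t\to0$ gives $\ip{W}{D}\ge0$, that is,
\[
v^\top Wv\ \ge\ \ip{W}{Q}\ =\ \ip{P}{Q}+\|Q_\Omega\|^2.
\]
Both terms on the right are nonnegative, so $W$ is positive definite unless both are zero.

Suppose that both are zero.
Since $\ip{P}{Q}=0$, the matrix $Q$ vanishes on $\ker S$.
As $S$ is positive definite on $(\ker S)^\perp$, it follows that $S-\varepsilon Q\succeq0$ for small $\varepsilon>0$.
Since $Q_\Omega=0$, we then have $S-\varepsilon Q\in\cS$.
This contradicts (a), because $Q\succeq0$ and $Q\neq0$.

\medskip\noindent
(b)$\Rightarrow$(c).
Let $S'\in\cS$.
The matrix $S'-S$ is zero on $\Omega$, the matrix $W-P$ is zero outside $\Omega$, and $PS=0$.
Hence
\[
\ip{W}{S'-S}=\ip{P}{S'-S}=\ip{P}{S'}\ge0.
\]

\noindent
(c)$\Rightarrow$(d).
A nonzero $X\succeq0$ is a sum of matrices $x_jx_j^\top$ with $x_j\ne0$, so $\ip{W}{X}=\sum_j x_j^\top Wx_j>0$.
Thus $\ip{W}{\cdot\,}$ is strictly monotone.

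\medskip\noindent
(d)$\Rightarrow$(a).
Any $S'\in\cS$ with $S'\preceq S$ and $S'\ne S$ would have a smaller objective value than the minimizer $S$.
\end{proof}

\subsection{Proposition~\ref{prop:ball}: Convexity Is Not Enough}

\begin{propositionagain}
\ballstatement
\end{propositionagain}

\begin{proof}
Let $K=2$ and $E=\operatorname{diag}(1,0)$, and consider the ball $\{X:\|X-I\|\le1\}$.
Its members are positive semidefinite, because the eigenvalues of $X-I$ lie in $[-1,1]$.
The member $I-E$ is minimal, because every nonzero $Y\succeq0$ satisfies
\[
\|(I-E-Y)-I\|^2=1+2\ip{E}{Y}+\|Y\|^2>1.
\]
For $W\neq0$, the Cauchy--Schwarz inequality shows that the only minimizer of $\ip{W}{\cdot\,}$ over the ball is $I-W/\|W\|$.
This equals $I-E$ only if $W$ is a multiple of the singular matrix $E$.
\end{proof}

\subsection{Corollary~\ref{cor:null}: Exactness Under the Sharp Null}

\begin{corollaryagain}
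\nullstatement
\end{corollaryagain}

\begin{proof}
Let $J$ be the matrix that maps $(y(1),y(0))$ to $(y(0),y(1))$, and note that $J$ is zero outside $\Omega$.
The orthogonal projection onto the subspace $\{y(1)=y(0)\}$ is $(I+J)/2$.
By assumption this subspace lies in $\ker S$, so $P\succeq(I+J)/2$.
The matrix $W=P-J/2\succeq I/2$ therefore satisfies condition (b) of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
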